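# MINIMAX RATES FOR UNCODED OVER-THE-AIR LEARNING OF SMOOTH CONVEX LOSSES WITH A COMMON MINIMIZER WHEN ONLY THE FADING POWER IS KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In analog over-the-air federated learning, the server receives a randomly weighted sum of the clients' gradients. Wang, Chen, Yang, and Quek state a convergence bound that depends on the fading only through its power. We determine the best worst-case rate that a guarantee of this kind can give for smooth convex losses with a common minimizer and fading with a bounded fourth moment. After $T$ rounds, the minimax error of the returned model is $\Theta((\ln T)^{-2/3})$. The lower bound holds for every server algorithm once the dimension and the number of clients exceed a constant multiple of $\ln T$. The upper bound holds once $T$ exceeds a fixed polynomial in the system parameters. For the best-iterate criterion of Wang et al., under the same condition on the system size, the rate is $1/\ln T$ up to a factor logarithmic in $\ln T$ and the system parameters.

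***Index Terms***— Over-the-air computing, federated learning, interpolation, oracle complexity, minimax rate.

## 1. INTRODUCTION

Federated learning (FL) trains a model on data that remain with the clients [1]. Analog over-the-air aggregation lets all clients upload their gradients at once, but multiplies each gradient by a random channel gain. The usual analysis treats the received vector as a stochastic gradient scaled by the mean gain $\mu_{\rm c}$. Its guarantees deteriorate as $\mu_{\rm c}\to0$, which is why the clients correct their phases [2].

The analysis of the adaptive method ADOTA-FL [3] has two unusual features. First, its Theorem 1 involves the fading only through the power $\mu_{\rm c}^2+\sigma_{\rm c}^2$ and places no condition on the mean. (The AdaGrad bound in the later version [4] does depend on the mean.) Second, its inequality (36) bounds the received signal energy by the global gradient. When $\sigma_{\rm c}>0$, that inequality can hold at a minimizer only if every local gradient vanishes there.

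The bound of [3] is $T^{-1/2}$ times a factor built from the accumulated gradients, so it is not yet an explicit rate. We therefore ask: *if the clients share a minimizer, what is the best rate that can be guaranteed from the fading power alone?*

Existing results do not settle this. The lower bounds of [5] concern channels without fading and have order $T^{-1/2}$. The known minimax rates under a common minimizer are polynomial, but assume unbiased gradients [6, 7]. Non-coherent schemes achieve polynomial rates under zero-mean fading by changing what the clients transmit [8, 9].

We keep the uncoded uplink of [3] and consider smooth convex losses and fading with a bounded fourth moment. We show that learning is possible even when the received vector has mean zero. The optimal rate is $(\ln T)^{-2/3}$ when the dimension and the number of clients are at least a constant multiple of $\ln T$, and all system parameters are at most a small power of $T$. The best broadcast model can be much better than any model the server is able to return. To our knowledge, both the upper and the lower bounds are new.

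## 2. SYSTEM MODEL

There are $N$ clients with losses $f_n:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1N\sum_nf_n$, with minimum $f^*$. In round $t$ the server broadcasts $w_t$ and receives

$$g_t=\frac1N\sum_{n=1}^Nh_{t,n}\nabla f_n(w_t)+\xi_t. \tag{1}$$

The gains are unobserved and i.i.d. across clients and rounds, with mean $\mu_{\rm c}$ and variance $\sigma_{\rm c}^2$. The noises $\xi_t\sim\mathcal N(0,\sigma_{\rm n}^2I)$ are independent of each other and of the gains, and $\sigma_{\rm n}\ge0$.

**Assumption 1.** *Each $f_n$ is convex with an $L$-Lipschitz gradient. Some $w^*$ with $\|w^*\|\le D$ minimizes every $f_n$.*

**Assumption 2.** *The fading satisfies $\mu_{\rm c}^2+\sigma_{\rm c}^2=1$ and $\mathbb Eh^4\le\kappa$, where $\kappa\ge3$.*

Assumption 1 retains the common minimizer implied by [3, (36)], but does not impose that inequality itself. It also adds smoothness. Some smoothness is needed: if $f_n(w)=|w-w^*|$ and $h\sim\mathcal N(0,1)$, then (1) has the same law at every $w\ne w^*$. This fading law is the in-phase component of Rayleigh fading without phase correction.

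A server algorithm is any randomized rule that selects each $w_t\in\mathbb R^d$ from past observations and returns $\hat w$ after $T$ rounds. It knows $N,d,L,D,\kappa,\sigma_{\rm n}$, and $T$. Define

$$\mathcal R_{\rm out}(T)=\inf\sup\big(\mathbb Ef(\hat w)-f^*\big),\qquad \mathcal R_{\rm best}(T)=\inf\sup\big(\min_{t\le T}\mathbb Ef(w_t)-f^*\big).$$

The infima are over algorithms. The suprema are over losses and fading laws satisfying Assumptions 1 and 2. The second criterion is the one used in [3].

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a^{\otimes2}=aa^\top$, let $\mathbb B$ be the closed unit ball, and let $\Pi_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$. Outside the two theorem statements, we rescale to $L=D=1$.

## 3. LEARNING FROM SECOND MOMENTS

Algorithm 1 uses only the second moments of (1). Its purpose is to attain the minimax rate, and it is not meant for deployment. It takes an integer $p\ge1$ and sets

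$$\tau=\frac{(10p)^{-12}}{dN},\qquad r=\frac{\tau^2}{48d^2}.$$

*1) Second-Moment Measurement:* Let $P=\mu_{\rm c}^2+\sigma_{\rm c}^2/N\in[1/N,1]$. Let the random function $\phi$ equal $f$ with probability $\mu_{\rm c}^2/P$, and each $f_n$ with probability $\sigma_{\rm c}^2/(N^2P)$. Then $\mathbb E\phi=f$, and the reply $g$ to a broadcast $x$ satisfies

$$\mathbb E\,g^{\otimes2}=PM(x)+\sigma_{\rm n}^2I,\qquad M(x):=\mathbb E\,\nabla\phi(x)^{\otimes2}. \tag{2}$$

The server averages $g^{\otimes2}-\sigma_{\rm n}^2I$ over repeated broadcasts and projects the average onto the positive semidefinite cone. This gives an estimate $\hat M$ of $PM(x)$.

*2) Cutting Planes:* For $z\sim\mathcal N(0,I)$, define

$$W(x)=\frac1r\,\mathbb E\Big[\big(M(x+rz)-\tfrac12\operatorname{tr}M(x+rz)\,I\big)z\Big].$$

The server broadcasts $x+rz$ with a fresh $z$ in each round and averages $r^{-1}(g^{\otimes2}-\frac12\|g\|^2I)z$. By (2) and $\mathbb Ez=0$, the result $V(x)$ is an unbiased estimate of $PW(x)$.

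We show that $W(x)$ is a nonnegative combination of local gradients near $x$, weighted by curvature. A large $V(x)$ therefore gives a cutting plane. The underlying divergence formula is the classical one behind Pohozaev's identity [10], and the Gaussian perturbation is standard in derivative-free optimization [11].

*3) Search for Curvature:* The field $W$ vanishes where the losses are locally affine, so the server must look for curvature. At the current model $w$, put $A=\hat M/\operatorname{tr}\hat M$, or $A=I/d$ if $\hat M=0$. Choose at most $e^{4p}$ *anchors* in the ellipsoid $2pA\mathbb B$ such that every point of the ellipsoid is within distance $2$ of an anchor. Appendix A.2 shows that this is possible. The anchors are projected onto a shrinking convex set, as in Haugazeau's method [12].

**Algorithm 1** Second-moment cutting planes

**Input:** $p$. Initialize $\mathcal K=\mathbb B$.

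1. Set $w=\Pi_{\mathcal K}(0)$. Measure $\hat M$ at $w$ and choose the anchors.
2. For each anchor $y$:
   - (a) Set $x_y=\Pi_{\mathcal K}(y)$. Measure $V$ on a grid of the segment $[w,x_y]$ with spacing at most $r^2$ and at most $3/r^2$ points.
   - (b) If $\|V(x)\|\le\tau$ at every grid point, continue with the next anchor.
   - (c) Otherwise, pick a grid point $x$ with $\|V(x)\|>\tau$ and intersect $\mathcal K$ with $\{x':\langle V(x),x-x'\rangle\ge r\|V(x)\|\}$. If $\langle V(x),w-x\rangle\ge0$, go to Step 1. If not, repeat (a) with the same $y$.

**Output:** $w$.

## 4. ANALYSIS

The first lemma shows that $W$ either separates a point from $w^*$ or certifies that the local gradients barely change.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $x,x'\in\mathbb B$. Then:*

*(a) $\langle W(x),x-w^*\rangle\ge\|W(x)\|^2/(2d)-r$.*

*(b) $\|W(x)-W(x')\|\le9\sqrt d\,\|x-x'\|/r$.*

*(c) If $\delta\ge r$ and $\|W\|\le\delta$ on $[x,x']$, then $\mathbb E\|\nabla\phi(x)-\nabla\phi(x')\|\le7(d\delta)^{1/4}$.*

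**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose every measurement has error at most $r$, in Frobenius norm for $\hat M$. Then Algorithm 1 stops within $J=100p^2r^{-6}e^{4p}$ measurements, and its output satisfies $f(w)-f^*\le8p^{-2/3}$.*

We collect the system parameters in $\Gamma=\kappa dN\big(1+\sigma_{\rm n}/(LD)\big)$.

**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge3$,*

$$\mathcal R_{\rm out}(T)\le\frac{CLD^2}{(\ln T)^{2/3}}\quad\text{if }T\ge\Gamma^C, \tag{3}$$

$$\mathcal R_{\rm out}(T)\ge\frac{cLD^2}{(\ln T)^{2/3}}\quad\text{if }\min\{N,d\}\ge C\ln T. \tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, for $T\ge3$,*

$$\mathcal R_{\rm best}(T)\le\frac{CLD^2\ln(\Gamma\ln T)}{\ln T}, \tag{5}$$

$$\mathcal R_{\rm best}(T)\ge\frac{cLD^2}{\ln T}\quad\text{if }\min\{N,d\}\ge C\ln T. \tag{6}$$

*Both lower bounds hold for the single known fading law $\mathcal N(0,1)$ and every $\sigma_{\rm n}\ge0$.*

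*Proof.* Appendices A.1–A.4 prove the lemmas and the upper bounds. Section 5 proves the lower bounds. □

By (6), no choice of learning rate, momentum, or preconditioner gives a polynomial rate under Assumptions 1 and 2, even with constants polynomial in $\Gamma$. Such a rate needs further structure, for example a mean gain bounded away from zero or a different uplink.

The two criteria also separate. Suppose that $\min\{N,d\}\ge C\ln T$ and that $\Gamma$ is polylogarithmic in $T$. Then the best iterate can have error $O(\ln\ln T/\ln T)$, whereas every output rule has worst-case error $\Omega((\ln T)^{-2/3})$.

## 5. WORST-CASE EXAMPLE

When $h\sim\mathcal N(0,1)$, the reply at $x$ is a centered Gaussian vector with covariance

$$\Sigma(x)=N^{-2}\sum_n\nabla f_n(x)^{\otimes2}+\sigma_{\rm n}^2I.$$

We construct instances with different minimizers whose covariances agree exactly, except on regions that are exponentially hard to find.

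### 5.1. Setup

Let $c_0=1/1600$. For a unit vector $v$, put

$$\Omega_v=\{x:\langle v,x\rangle<c_0(1+\|x\|^2)\}.$$

For a unit vector $b$ and numbers $\beta\le0$ and $0<\omega\le\frac12$, put

$$q(x)=\beta-\langle b,x\rangle+\omega(\|x\|^2-1),\qquad\Psi_{b,\beta,\omega}(x)=\tfrac12\operatorname{dist}(x,\{q\le0\})^2.$$

The set $\{q\le0\}$ is the ball with center $b/(2\omega)$ and radius $R$, where $R^2=1/(4\omega^2)+1-\beta/\omega$. Hence $\Psi_{b,\beta,\omega}$ is convex with a $1$-Lipschitz gradient. It vanishes at each $x\in\mathbb B$ with $\langle b,x\rangle\ge\beta$.

A nonconstant affine loss has no minimizer. The next lemma imitates its second moment with three losses that do have one, and the error term does not reveal the slope. The proof replaces a line by a unit-speed curve, in the spirit of Nash's isometric embeddings [13].

**Lemma 3.** *There is an absolute constant $\Lambda\ge1$ with the following property. With $v,b,\beta,\omega$ as above, let $\Psi=\Psi_{b,\beta,\omega}$ and $a=b-\omega(\alpha v+e)$, where $0\le\alpha\le200$ and $\|e\|\le\frac12$. Suppose that $w^*\in\mathbb B$ satisfies*

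$$\langle b,w^*\rangle\ge\beta,\qquad\langle a,w^*\rangle\le\beta-3\omega.$$

*Then there are nonnegative convex functions $F_0,F_+,F_-$ with $C$-Lipschitz gradients, all vanishing at $w^*$, such that:*

*(a) On $\Omega_v$, $\ \sum_i(\nabla F_i)^{\otimes2}=\omega^2a^{\otimes2}+2\Lambda^2(\nabla\Psi)^{\otimes2}$ and $\sum_iF_i\ge c\omega^2$.*

*(b) Everywhere, $F_0(x)\ge\omega(\langle a,x\rangle-\beta)$ and $F_++F_-=2\Lambda\Psi$.*

The proof is in Appendix A.5.

**Hidden minimizer.** In $\mathbb R^5$, let $s_j=5e_j-\mathbf 1$ for $j=1,\dots,5$. These vectors sum to zero. The vectors $s_j$ and $2\cdot\mathbf 1$ are orthogonal and both have squared norm $20$. Let $Q_j$ be the reflection that exchanges them and fixes their orthogonal complement.

For $l\ne j$, the vector $s_l+s_j/4$ lies in that complement and has entries at least $-5/4$. Therefore, entrywise,

$$Q_js_j=2\cdot\mathbf 1,\qquad Q_js_l=s_l+\tfrac14s_j-\tfrac12\mathbf 1\ge-\tfrac74\mathbf 1. \tag{7}$$

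Let $k=5m$ with $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Suppose $d\ge k+1$ and $N\ge16k$. Choose $m$ disjoint blocks of five coordinates and one further coordinate vector $e_0$. Draw $j_1,\dots,j_m\in\{1,\dots,5\}$ and $\zeta\in\{\pm1\}$ independently and uniformly, and set

$$v=\frac{(s_{j_1},\dots,s_{j_m})}{2\sqrt k},\qquad w^*=\frac{v+\zeta e_0}2.$$

Here $v$ is a unit vector supported on the blocks, and $w^*\in\mathbb B$.

Let $\mathcal B$ be the indexed family of $5k$ unit vectors obtained by placing a row of some $Q_j$ in some block. Let $\mathcal B_v$ be the subfamily in which block $i$ uses $Q_{j_i}$. It is an orthonormal basis of the $k$ block coordinates. By (7),

$$\langle b,v\rangle=\frac1{\sqrt k}\quad(b\in\mathcal B_v),\qquad\langle b,v\rangle\ge-\frac7{8\sqrt k}\quad(b\in\mathcal B). \tag{8}$$

**Parameters.** Put

$$\theta=k^{-1/3},\quad\gamma=\frac1{200},\quad\omega=\frac1{100\sqrt k},\quad\beta=-\frac7{16\sqrt k},\quad\omega_0=\frac{\sin\theta\tan\theta}{6\gamma},\quad\lambda_0=\frac{\omega\gamma\cot\theta}{\sqrt k\,\omega_0}.$$

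Then $\omega_0=\Theta(k^{-2/3})$ and $\lambda_0=\Theta(1)$. We take $m_0$ large enough that $\cos\theta\ge0.94$ and $1/(24\omega_0)\ge103\sqrt k$.

**First group of clients.** For each $b\in\mathcal B_v$, take the three losses of Lemma 3 with parameters $b,\beta,\omega$ and

$$a_b=b-\frac{(1+\cos\theta)v-\gamma\zeta e_0}{\sqrt k}.$$

The lemma applies with $\alpha=100(1+\cos\theta)$ and $e=-\zeta e_0/2$, because $\langle b,w^*\rangle>0$ and

$$\langle a_b,w^*\rangle=\frac{\gamma-\cos\theta}{2\sqrt k}\le\beta-3\omega.$$

For each $b\in\mathcal B\setminus\mathcal B_v$, take two copies of $\Lambda\Psi_{b,\beta,\omega}$. These vanish at $w^*$ by (8). The group has $11k$ clients.

**Second group of clients.** Apply Lemma 3 with parameters $-\zeta e_0,-\frac12,\omega_0$ in place of $b,\beta,\omega$, and with

$$a_0=-\zeta e_0-6\omega_0v.$$

Both conditions on $w^*$ hold with equality. Add two copies of $\Lambda\Psi_{\zeta e_0,-1/2,\omega_0}$, which also vanishes at $w^*$. Multiply these five losses by $\lambda_0$ and give each of them to $k$ clients.

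Finally, replicate all $16k$ clients $\lfloor N/(16k)\rfloor$ times and give the zero loss to any remaining clients. Then $f^*=0$, and $f$ is at least $1/(32k)$ times the sum of the $16k$ losses. Dividing all losses by an absolute constant makes Assumption 1 hold with $L=D=1$. This affects only the constants below.

### 5.2. Evaluation

**The covariance is uninformative on $\Omega_v$.** By Lemma 3(a), on $\Omega_v$ the sum of the gradient outer products of the $16k$ losses has two parts. The terms involving $\Psi$ range over all of $\mathcal B$ and both vectors $\pm e_0$, so they do not depend on $(v,\zeta)$.

To compute the remaining terms, write

$$a_b=\Big(b-\frac v{\sqrt k}\Big)-\frac{\cos\theta\,v-\gamma\zeta e_0}{\sqrt k}.$$

By (8), the vectors $b-v/\sqrt k$ for $b\in\mathcal B_v$ sum to zero. Their outer products sum to $I_k-v^{\otimes2}$, where $I_k$ is the projector onto the blocks. Hence

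$$\begin{aligned}
\omega^2\sum_{b\in\mathcal B_v}a_b^{\otimes2}+k\lambda_0^2\omega_0^2a_0^{\otimes2}
&=\omega^2\big[I_k-v^{\otimes2}+(\cos\theta\,v-\gamma\zeta e_0)^{\otimes2}+(\sin\theta\,v+\gamma\zeta\cot\theta\,e_0)^{\otimes2}\big]\\
&=\omega^2\Big[I_k+\frac{\gamma^2}{\sin^2\theta}e_0^{\otimes2}\Big].
\end{aligned}$$

Thus $\Sigma=\Sigma_0$ on $\Omega_v$, where $\Sigma_0$ is a positive semidefinite matrix field on $\mathbb R^d$ that does not depend on $(v,\zeta)$.

**The loss is large without the hidden information.** Lemma 3(a), applied to the first group, gives

$$f(x)\ge c/k\qquad(x\in\Omega_v). \tag{9}$$

We also claim that

$$f(x)\ge ck^{-2/3}\qquad\text{whenever }\zeta\langle e_0,x\rangle\le0. \tag{10}$$

If $\|x\|\le1/(24\omega_0)$, then $\langle a_0,x\rangle+\frac12\ge\frac14$. Lemma 3(b), applied to the second group, gives $f(x)\ge c\lambda_0\omega_0$.

Otherwise $\|x\|\ge103\sqrt k$. The balls of the first group have centers of norm $50\sqrt k$ and radii at most $51\sqrt k$. Lemma 3(b) then gives $f(x)\ge c$. This proves (10).

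**The server does not leave $\Omega_v$.** We use the standard device of hiding a random direction from a fixed transcript; see [14] for its origins.

Fix $x$ and denote its blocks by $x^{(i)}$. Then $\langle v,x\rangle$ is a sum of independent centered variables bounded in absolute value by $\|x^{(i)}\|/\sqrt m$. Since $1+\|x\|^2\ge2\|x\|$, Hoeffding's inequality gives

$$\Pr(x\notin\Omega_v)\le e^{-2c_0^2m}.$$

Choose $m=\max\{m_0,\lceil\ln(4T)/(2c_0^2)\rceil\}$. Then $k=\Theta(\ln T)$, and the construction fits when $\min\{N,d\}\ge C\ln T$.

Fix any algorithm, and generate its replies as $\Sigma(w_t)^{1/2}z_t$ with independent standard Gaussian vectors $z_t$. Run a reference copy with the same seed and the same $z_t$, but with $\Sigma_0$ in place of $\Sigma$. The reference run is independent of $(v,\zeta)$. By a union bound, all its broadcasts lie in $\Omega_v$ with probability at least $3/4$. On that event the two runs coincide, by induction on $t$.

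It follows that some fixed instance has all broadcasts in $\Omega_v$ with probability at least $3/4$. With (9), this proves (6).

The reference output satisfies $\zeta\langle e_0,\hat w\rangle\le0$ with probability at least $1/2$. The true output therefore satisfies it with probability at least $1/4$. Averaging (10) over the instances proves (4). □

The same argument applies if the server is told $\Sigma(w_t)$ exactly in every round.

## 6. CONCLUSION

We studied uncoded over-the-air learning of smooth convex losses with a common minimizer, given only the fading power and a fourth-moment bound. In the parameter range of Theorem 1, the optimal error is of order $(\ln T)^{-2/3}$. The best-iterate error can be smaller, but it is at least of order $1/\ln T$ in that range. Whether the factor $\ln(\Gamma\ln T)$ in (5) is necessary remains open.

## A. APPENDIX

Convexity, cocoercivity, and $\nabla\phi(w^*)=0$ give

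$$\langle\nabla\phi(x),x-w^*\rangle\ge\max\{\|\nabla\phi(x)\|^2,\ \phi(x)-\phi(w^*)\}. \tag{11}$$

On $\mathbb B$ we also have $\|\nabla\phi\|\le2$ and $f-f^*\le2$. Note that $rd^2\le1$.

### A.1. Proof of Lemma 1

The Hessian of $\phi$ exists almost everywhere and satisfies $0\preceq\nabla^2\phi\preceq I$. Hence the Laplacian satisfies $\|\nabla^2\phi\|\le\Delta\phi\le d$. The product rule gives

$$\operatorname{div}\big((\nabla\phi)^{\otimes2}-\tfrac12\|\nabla\phi\|^2I\big)=\Delta\phi\,\nabla\phi.$$

The matrix field on the left is locally Lipschitz with polynomial growth. Gaussian integration by parts therefore yields

$$W(x)=\mathbb E[\Delta\phi(y)\nabla\phi(y)],\qquad y=x+rz.$$

Put $S(x)=\mathbb E[\Delta\phi(y)\|\nabla\phi(y)\|^2]$. By Cauchy–Schwarz,

$$\|W(x)\|\le\mathbb E[\Delta\phi(y)\|\nabla\phi(y)\|]\le\sqrt{dS(x)}. \tag{12}$$

(a) By (11),

$$\langle\nabla\phi(y),x-w^*\rangle\ge\|\nabla\phi(y)\|^2-r\langle\nabla\phi(y),z\rangle\ge\tfrac12\|\nabla\phi(y)\|^2-\tfrac12r^2\|z\|^2.$$

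Multiplying by $\Delta\phi(y)$ and averaging gives

$$\langle W(x),x-w^*\rangle\ge\tfrac12(S(x)-r^2d^2)\ge\tfrac12(S(x)-r). \tag{13}$$

Now apply (12).

(b) The nuclear norm of $M(x+rz)-M(x'+rz)$ is at most $(4+2r\|z\|)\|x-x'\|$. Thus

$$\|W(x)-W(x')\|\le\frac3{2r}(4\sqrt d+2rd)\|x-x'\|\le\frac{9\sqrt d}r\|x-x'\|.$$

(c) By (13), $S\le5\delta$ on the segment. Let $\Phi(a)=\|a\|a$, whose derivative has norm $2\|a\|$. The identity

$$\langle\Phi(a)-\Phi(a'),a-a'\rangle=\tfrac12(\|a\|+\|a'\|)\big(\|a-a'\|^2+(\|a\|-\|a'\|)^2\big)$$

implies $\|a-a'\|^2\le2\|\Phi(a)-\Phi(a')\|$.

By Fubini's theorem, for almost every $z$ the Hessian exists at almost every point of $[x,x']+rz$. We integrate the derivative of $\Phi\circ\nabla\phi$ along this segment, whose length is at most $2$. Using (12),

$$\mathbb E\|\nabla\phi(x+rz)-\nabla\phi(x'+rz)\|^2\le8\sqrt{5d\delta}.$$

Removing the two shifts costs at most $2r\sqrt d\le2(d\delta)^{1/4}$ in expected norm. Since $(8\sqrt5)^{1/2}+2<7$, the claim follows. □

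### A.2. Proof of Lemma 2

**Anchors.** The semi-axes $\alpha_i$ of $2pA\mathbb B$ sum to $2p$. Let $\mathcal E$ be its section spanned by the axes with $\alpha_i>1$. Every point of the ellipsoid is within distance $1$ of $\mathcal E$.

Take a maximal $1$-separated subset of $\mathcal E$ as the anchors. Within the span of $\mathcal E$, the open balls of radius $\frac12$ around them are disjoint and lie in $\frac32\mathcal E$. Their number is therefore at most $\prod_{\alpha_i>1}3\alpha_i\le e^{4p}$.

**Validity of the cuts.** Suppose $V=V(x)$ has norm greater than $\tau$. Then $\|PW(x)\|\ge\|V\|/2$. By Lemma 1(a) and $P\le1$,

$$\langle V,x-w^*\rangle\ge\frac{\|V\|^2}{8d}-3r\ge\frac{\|V\|^2}{16d}\ge r\|V\|.$$

Hence $w^*\in\mathcal K$ throughout.

**Termination.** If $\mathcal K'\subseteq\mathcal K$ and $\operatorname{dist}(\Pi_{\mathcal K}(y),\mathcal K')\ge r$, the projection inequality gives

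$$\operatorname{dist}(y,\mathcal K')^2\ge\operatorname{dist}(y,\mathcal K)^2+r^2.$$

A return to Step 1 leaves $w$ at distance at least $r$ from the new set. Since $\operatorname{dist}(0,\mathcal K)\le1$, Step 1 is executed at most $2/r^2$ times.

Any other cut has $\langle V,x_y-x\rangle\ge0$, because $x\in[w,x_y]$. It thus leaves $x_y$ at distance at least $r$ from the new set. Since $\operatorname{dist}(y,\mathcal K)\le2p+1$, each anchor requires at most $10p^2/r^2$ segments. The total number of measurements is at most $2r^{-2}(1+30p^2r^{-4}e^{4p})\le J$.

**Accuracy.** At the output $w$, put

$$a=\nabla\phi(w),\qquad X=\langle a,w-w^*\rangle,\qquad M=M(w),\qquad\rho=\operatorname{tr}M=\mathbb E\|a\|^2.$$

By (11), $\|a\|^2\le X\le2\|a\|\le4$ and $f(w)-f^*\le\mathbb EX$. If $\rho\le p^{-2}$, then $\mathbb EX\le2/p$ and we are done.

Assume $\rho>p^{-2}$. Then

$$\|A-M/\rho\|\le\frac{(1+\sqrt d)r}{P\rho}\le\frac1p.$$

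Some anchor $y$ is within distance $2$ of $pA(w^*-w)$, and hence within distance $4$ of $pM(w^*-w)/\rho$. Let $x=x_y$ be the endpoint with which this anchor passed test (b). The projection inequality gives $\langle y,w^*-x\rangle\le\langle x,w^*-x\rangle\le\frac14$. Since $\|w^*-x\|\le2$,

$$\mathbb E[X\langle a,x-w^*\rangle]=(w-w^*)^\top M(x-w^*)\le9\rho/p. \tag{14}$$

By Lemma 1(b), $\|W\|\le N(\tau+r)+9\sqrt d\,r\le3N\tau$ on $[w,x]$. For $a'=\nabla\phi(x)$, Lemma 1(c) then gives $\mathbb E\|a-a'\|\le p^{-3}/100$. Moreover, by (11),

$$\langle a,x-w^*\rangle\ge\|a'\|^2-2\|a-a'\|\ge\|a\|^2-6\|a-a'\|.$$

Substituting this in (14) yields

$$\mathbb E[X\|a\|^2]\le9\rho/p+p^{-3}\le10\rho/p.$$

The left side is at least $\mathbb E\|a\|^4\ge\rho^2$, so $\rho\le10/p$. Finally,

$$(f(w)-f^*)^3\le\mathbb EX^3\le4\,\mathbb E[X\|a\|^2]\le400/p^2.\qquad\square$$

### A.3. Proof of the upper bound in Theorem 1

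The reply to a broadcast $x$ satisfies

$$\mathbb E\|g\|^4\le8\kappa\|x-w^*\|^4+24d^2\sigma_{\rm n}^4. \tag{15}$$

Each sample used in a measurement therefore has second moment at most $C\Gamma^4/r^2$. Use $\lceil C\Gamma^4pJ/r^4\rceil$ fresh samples per measurement. By Chebyshev's inequality, conditionally on the past, the error of a measurement exceeds $r$ with probability at most $1/(pJ)$.

Stop and return the origin if $\mathcal K$ becomes empty or more than $J$ measurements are requested. Lemma 2 and a union bound give

$$\mathbb Ef(\hat w)-f^*\le8p^{-2/3}+2/p.$$

The number of rounds is at most $(\Gamma p)^Ce^{8p}\le\Gamma^{C_1}e^{C_1p}$ for an absolute constant $C_1$. If $T\ge\Gamma^{4C_1}$, then $p=\lfloor\ln T/(2C_1)\rfloor$ is at least $1$ and fits within $T$ rounds. This proves (3). □

### A.4. Proof of the upper bound in Theorem 2

Fix an integer $p\ge1$. Let $U(x)=(PM(x))^{1/2}$, with columns $U_j(x)$. Consider the tree of depth $p$ with root $0$ in which the children of $x$ are

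$$\Pi_{\mathbb B}\big(x-\eta U_j(x)\big),\qquad1\le j\le d,\quad\eta\in p^{-1}\mathbb Z,\quad|\eta|\le pdN.$$

**The tree contains a good node.** Suppose $f(x)-f^*\ge8/p$, and put $u=x-w^*$ and $\nu=(u^\top M(x)u)^{1/2}$. By (11) and Jensen's inequality, $\nu\ge\max\{8/p,\operatorname{tr}M(x)\}$. Hence

$$\sum_j\Big(\langle U_j,u\rangle^2-\frac4p\|U_j\|^2\Big)\ge P\nu\Big(\nu-\frac4p\Big)\ge\frac{32}{Np^2}.$$

Choose $j$ whose summand is at least $32/(dNp^2)$. Since $\|u\|\le2$, we have $\|U_j\|^2\ge8/(dNp^2)$. The step $\eta=\langle U_j,u\rangle/\|U_j\|^2$ therefore satisfies $|\eta|\le pdN$, and it reduces $\|u\|^2$ by at least $4/p$.

Rounding $\eta$ to the grid costs at most $1/p^2$, because $\|U_j\|\le2$. The projection does not increase the distance to $w^*$. Thus some child reduces the squared distance to $w^*$ by at least $3/p$. Since $\|w^*\|\le1$, some node has gap below $8/p$. Its position in the tree depends only on the losses and the fading law.

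**The server can approximate the tree.** We use two published inequalities:

- For matrices $Z,Z'$ of equal size, $\|(Z^\top Z)^{1/2}-(Z'^\top Z')^{1/2}\|_F\le\sqrt2\|Z-Z'\|_F$ [15].
- For $B,B'\succeq0$, $\|B^{1/2}-B'^{1/2}\|\le\|B-B'\|^{1/2}$ in operator norm [16, Ch. X].

Apply the first to the matrix with rows $\sqrt{P\Pr(\phi)}\,\nabla\phi(x)^\top$. It shows that $U$ is $\sqrt2$-Lipschitz.

The server builds the tree with $\hat M^{1/2}$ in place of $U$. It broadcasts each computed node during a predetermined block of rounds, with parents before children. Put $\delta=(4pdN)^{-p}/p$, and suppose every $\hat M$ has error at most $\delta^2$. The largest position error $\varepsilon_i$ at depth $i$ then satisfies

$$\varepsilon_0=0,\qquad\varepsilon_{i+1}\le(1+\sqrt2\,pdN)\varepsilon_i+pdN\delta.$$

Hence $\varepsilon_i\le(4pdN)^i\delta\le1/p$ for all $i\le p$.

The tree has at most $(3p^2d^2N)^{p+1}$ nodes. By (15) and Chebyshev's inequality, $(\Gamma p)^{C_2p}$ rounds achieve the required accuracy at all nodes with probability at least $1-1/p$, for an absolute constant $C_2\ge1$. In any round assigned to the good node,

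$$\mathbb Ef(w_t)-f^*\le8/p+2/p+2/p.$$

Take $p=\lfloor\ln T/(C_2\ln(\Gamma\ln T))\rfloor$. If this is zero, broadcasting the origin suffices. This proves (5). □

### A.5. Proof of Lemma 3

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$H(s)=\int_0^s\sin\frac{\pi\psi(t)}2\,dt,\qquad G(s)=\int_s^1\cos\frac{\pi\psi(t)}2\,dt.$$

Then $H'^2+G'^2=1$, and $H''$ and $G''$ are bounded. The function $H$ is convex, nondecreasing, and zero on $(-\infty,0]$. It satisfies $H(1)>0$ and $H(s)\ge s-1$. The function $G$ is zero on $[1,\infty)$.

Next let

$$\chi(x)=\langle v,x\rangle\,\psi\Big(2-\frac{\langle v,x\rangle}{c_0(1+\|x\|^2)}\Big).$$

We have $\chi(x)\le2c_0(1+\|x\|^2)$ everywhere. On the open set $\Omega_v$, which contains $\{\|x\|\ge1/c_0\}$, we have $\chi(x)=\langle v,x\rangle$. Since $\chi$ is a fixed smooth function of $\langle v,x\rangle$ and $\|x\|^2$, it follows that $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded by an absolute constant.

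Put

$$\ell(x)=3+\frac{\langle a,x\rangle-\beta}\omega,\qquad\tilde\ell(x)=3+\frac{\langle b,x\rangle-\beta}\omega-\alpha\chi(x)-\langle e,x\rangle,$$

so that $\ell=\tilde\ell$ on $\Omega_v$. Define

$$F_0=\omega^2H(\ell),\qquad F_\pm=\Lambda\Psi\pm\frac{\omega^2}{\sqrt2}G(\tilde\ell).$$

Part (b) is immediate. The identity in (a) follows from $H'^2+G'^2=1$, because the cross terms of $F_+$ and $F_-$ cancel. The function $F_0$ is nonnegative and convex, with bounded Hessian $H''(\ell)a^{\otimes2}$. It vanishes at $w^*$ because $\ell(w^*)\le0$.

**Curvature of $\Psi$ where $\tilde\ell\le1$.** We have $\alpha\chi(x)+\langle e,x\rangle\le\frac12(1+\|x\|^2)$ for all $x$. Hence

$$\tilde\ell(x)\le1\quad\Longrightarrow\quad q(x)\ge\frac\omega2(1+\|x\|^2). \tag{16}$$

At such a point, write $x-b/(2\omega)=\varrho n$ with $\varrho>0$ and $\|n\|=1$. Then $q=\omega(\varrho^2-R^2)$, so $\varrho>R$ and

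$$\nabla^2\Psi=n^{\otimes2}+\lambda(I-n^{\otimes2}),\qquad\lambda=1-\frac R\varrho\ge\frac q{2\omega\varrho^2}\ge\frac{1+\|x\|^2}{4\varrho^2}.$$

Since $\omega\varrho\le(1+\|x\|)/2$, we obtain

$$\lambda\ge\omega^2/2,\qquad\varrho-R=\varrho\lambda\ge\omega/4. \tag{17}$$

The component of $n$ orthogonal to $b$ has norm at most $\|x\|/\varrho$. Therefore $1-\langle b,n\rangle^2\le4\lambda$. Splitting $b$ into its components along and orthogonal to $n$ gives $b^{\otimes2}\preceq8\nabla^2\Psi$. With (17),

$$b^{\otimes2}+\omega^2I\preceq10\nabla^2\Psi. \tag{18}$$

**Convexity and smoothness of $F_\pm$.** The Hessian of $\omega^2G(\tilde\ell)$ is

$$G''(\tilde\ell)\big(b-\omega(\alpha\nabla\chi+e)\big)^{\otimes2}-\omega^2\alpha G'(\tilde\ell)\nabla^2\chi.$$

It lies between $-C(b^{\otimes2}+\omega^2I)$ and $C(b^{\otimes2}+\omega^2I)$, and it is zero where $\tilde\ell>1$. By (18), a sufficiently large absolute $\Lambda$ gives $0\preceq\nabla^2F_\pm\preceq2\Lambda I$ on $\{q>0\}$.

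On $\{\tilde\ell>1\}$ we have $F_\pm=\Lambda\Psi$. These two open sets cover $\mathbb R^d$ by (16). Thus $F_\pm$ are convex with $2\Lambda$-Lipschitz gradients.

Since $q(w^*)\le0$, (16) gives $\tilde\ell(w^*)>1$. Both $F_\pm$ and their gradients therefore vanish at $w^*$, and convexity gives $F_\pm\ge0$.

**The lower bound in (a).** Let $x\in\Omega_v$. If $\ell(x)\ge1$, then $F_0(x)\ge H(1)\omega^2$. Otherwise $\tilde\ell(x)<1$, and (17) gives $F_+(x)+F_-(x)\ge\Lambda\omega^2/16$. □
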